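# The limits of penalized least squares in high dimensional regression models with a sparse covariance matrix

Claude

*Autonomous unpublished manuscript*

**Abstract**

A large regression can be estimated by penalizing the sum of squared residuals, or by thresholding the joint covariance matrix of the data and solving the normal equations, as proposed by Dendramis, Giraitis and Kapetanios (2021). We prove that the second approach can outperform every choice of penalty. With $p$ regressors, $T$ observations and a sparse, well conditioned joint covariance matrix, thresholding has squared error of order $\log p/T$. We show that the best rate of penalized least squares, over all penalty functions and all tuning rules, is $(\log p/T)^\alpha$, with an explicit exponent $\alpha<1$ that can be arbitrarily small. The Lasso attains this rate. If the number of non-zero covariances per row grows as a small power of $T$, every penalty can be inconsistent while thresholding remains nearly $\sqrt T$-consistent. The only fits that can escape these bounds nearly interpolate the sample and require $p$ to be much larger than $T$. We show that this exception is real.

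**Keywords:** penalized regression, sparse covariance matrix, thresholding, lower bounds, Gaussian width.

## 1 Introduction

This paper compares two ways of estimating a linear regression with $T$ observations and $p\ge T$ regressors. The first is penalized least squares, which includes ridge regression, the Lasso (Tibshirani (1996)), SCAD (Fan and Li (2001)) and subset selection. The second is due to Dendramis, Giraitis and Kapetanios (2021), henceforth DGK. It thresholds the joint sample covariance matrix, as in Bickel and Levina (2008), and solves the resulting normal equations. DGK offer it as an alternative to penalization and point out that a researcher cannot know which penalty is best. Their theory leaves open whether a well chosen penalty would make the alternative unnecessary. We show that it would not.

Two strands of literature bear on this question. The first builds regression estimators from regularized covariance matrices (see e.g. Jeng and Daye (2011), Yang et al. (2014) and Lee et al. (2021)). It compares them with particular penalties, usually the Lasso.

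The second proves lower bounds for families of penalties. Zhang et al. (2017) show that coordinate-separable penalties have poor local minima on an ill conditioned design. Kelner et al. (2021) treat the $\ell_1$ penalty after a change of basis, also on ill conditioned designs. Bellec (2018) bounds the error of convex penalties from below. Celentano and Montanari (2022) show that, with independent regressors and $p$ proportional to $T$, convex penalties can have larger limiting risk than message passing. Outside linear regression, Dauber et al. (2020) show that no fixed regularizer explains the success of stochastic gradient descent. Robins and Ritov (1997) give a semiparametric problem in which procedures that ignore the design must fail. To our knowledge, no earlier result separates all penalties from a feasible estimator in rate in a well conditioned Gaussian regression.

We make three contributions. First, we show that, under the conditions of Section 3, no penalty estimates a group of coefficients of size $o(\sqrt{\log p/T})$ better than zero does, however clearly the covariances reveal them. The penalty need not be convex, separable, symmetric or even measurable, and the tuning parameter may be chosen by an oracle. Second, we find the exact best rate of penalized least squares under covariance sparsity. With ten non-zero entries per row and condition number nine, it is $(\log p/T)^{2/5}$, against $\log p/T$ for thresholding. Third, we show that our one restriction, which concerns fits with almost no residual, cannot be removed.

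A minimax argument cannot give these results, because the data do identify the coefficients. Nor can one argue that penalized least squares ignores the covariances, since its criterion contains the whole sample covariance matrix. Our idea is to measure, by a Gaussian width, how much noise a penalty allows one to fit near each candidate value of the coefficients. A penalty chosen in advance cannot favour the true candidate over almost all others. The union of the equally favoured candidates has a strictly larger width, and so contains a better fit at no larger penalty. This step is a version of the growth inequality behind the majorizing measure theorem (Talagrand (2014)). For the role of Gaussian widths in convex least squares, see Chatterjee (2014).

Section 2 defines the estimators and Section 3 gives the main results. Section 4 treats interpolating penalties and Bayesian regression, and Section 5 concludes. Proofs are in the Appendix.

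## 2 Estimation by regularization

We observe $z_t=(y_t,x_t')'$, $t=1,\dots,T$, with $x_t\in\mathbb R^p$ and covariance matrix $\Sigma_z$. The regression of interest is

$$y_t=x_t'\beta+u_t,\qquad \beta=\Sigma_x^{-1}\Sigma_{xy},\qquad \sigma^2=Eu_t^2, \tag{1}$$

or $y=X\beta+u$ in matrix form. We write $\|\cdot\|$ for the Euclidean and spectral norms, and $RSS(b)=\|y-Xb\|^2$.

Let $Q(n,\kappa)$ be the class of positive definite matrices $\Sigma_z$ with unit diagonal, at most $n$ non-zero entries in each row, and condition number at most $\kappa$. Their eigenvalues lie in $[1/\kappa,\kappa]$. Hence $\|b-\beta\|^2$ and the excess mean squared forecast error of $b$ agree up to a factor $\kappa$.

Let $\hat\Sigma_z=T^{-1}\sum_tz_tz_t'$, and let $T_\lambda(\cdot)$ set to zero all entries of absolute value at most $\lambda$. The estimator of DGK is

$$\hat\beta_\lambda=T_\lambda(\hat\Sigma_x)^{-1}T_\lambda(\hat\Sigma_{xy}). \tag{2}$$

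DGK also assume that $\beta$ has a bounded number of non-zero entries. We drop this assumption. Under it the Lasso already has rate $\log p/T$, and (2) does not need it.

A *penalty* is any non-random function $P:\mathbb R^p\to(-\infty,\infty]$. It may depend on $T,p,n$ and $\kappa$. Its *path* is

$$\mathcal M(P)=\{b:\ P(b)<\infty,\ \text{ and } RSS(b)\le RSS(b^*)\text{ whenever }P(b^*)\le P(b)\}. \tag{3}$$

The path contains every global minimizer of $RSS+\lambda P$ and of $\sqrt{RSS}+\lambda P$, for every $\lambda>0$. It also contains every least squares estimator under a constraint $P\le\tau$. A bound that holds on the whole path therefore covers cross validation and any other tuning rule.

Some care is needed with exact fits. If $P\equiv0$ and $p$ is very large, the path consists of all solutions of $Xb=y$, and some of them are close to $\beta$. For $\nu\in(0,1)$, we call $b\in\mathcal M(P)$ *$\nu$-regular* if at least one of the following holds:

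- **(R1)** $RSS(b)\ge\nu^2\sigma^2T$.
- **(R2)** $P$ is convex and $RSS(b)>0$.
- **(R3)** $P$ is convex, and $b$ minimizes $P$ subject to $Xb=y$ but not over $\mathbb R^p$.

Condition (R1) allows any penalty, provided the fit leaves a fixed fraction of the noise variance unexplained. Conditions (R2) and (R3) cover convex penalties down to minimum norm interpolation.

## 3 Theoretical properties

The following assumption holds throughout.

**Assumption 1** *The vectors $z_t$ are independent $N(0,\Sigma_z)$, with $\Sigma_z$ positive definite and $p\ge2$.*

Lower bounds under Assumption 1 also hold over any larger class of processes. Our benchmark is an explicit form of Theorem 1 of DGK, which follows from the argument of Bickel and Levina (2008).

**Proposition 1** *Let $\Sigma_z\in Q(n,\kappa)$ and $\lambda=K\sqrt{\log p/T}$, where $K$ is a large absolute constant. If $\lambda\le1/(4n\kappa)$, then with probability at least $1-1/p$,*

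$$\|\hat\beta_\lambda-\beta\|^2\le16K^2n^2\kappa^3\,\frac{\log p}{T}.$$

### 3.1 A lower bound for all penalties

The first theorem does not require sparsity. It uses two further assumptions.

**Assumption 2** *There are $q$ core regressors, with coefficients $\theta_1,\dots,\theta_q$ and a covariance matrix of norm at most $2$. The other $p-q$ regressors are $N(0,1)$ and independent of each other, of the core and of $y_t$. The $p$ regressors are listed in a uniformly random order.*

**Assumption 3** *Let $m=\lfloor p/q\rfloor$ and $\eta,\nu\in(0,1)$. For a set $L$ of core regressors, $r=(\sum_{j\in L}\theta_j^2)^{1/2}$ satisfies $0<r\le\nu\sigma/30$ and*

$$\max_{j\in L}|\theta_j|\le10^{-3}\,\eta\sqrt{\log m}\;\min\left\{\frac{\nu\sigma}{\sqrt T},\ \frac r{\sqrt q}\right\}. \tag{4}$$

Under Assumption 2, the designer of the penalty may know the entire model except the order of the regressors. Condition (4) says that the coefficients in $L$ are below the noise level and are spread over the core. We have not optimized the constants.

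**Theorem 1** *Suppose that Assumptions 1–3 hold, and let $P$ be any penalty. With probability at least $1-40T\exp(-Tr^2/\sigma^2)$ over the order and the sample, every $\nu$-regular $b\in\mathcal M(P)$ satisfies*

$$\|b-\beta\|>(1-\eta)\,r.$$

The value $r$ is the error made by setting the coefficients in $L$ to zero and knowing all the others exactly. The theorem holds even when the regressors in $L$ are easily identified from their correlations with the rest of the core.

### 3.2 The best rate under covariance sparsity

For $n\ge4$ and $\kappa>1$, define

$$\rho=\frac{\sqrt\kappa-1}{\sqrt\kappa+1},\qquad \alpha=\frac{\log(1/\rho^2)}{\log(n-2)+\log(1/\rho^2)},\qquad \psi=\left(\frac{\log p}T\right)^{\alpha}. \tag{5}$$

**Theorem 2** *Fix $n\ge4$, $\kappa>1$ and $\nu\in(0,1/4]$. There are positive constants $c,C,K_1$, depending only on these, such that the following holds whenever $C\log p\le T\le p$.*

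*(i) For any collection of at most $e^{cT\psi}$ penalties there is $\Sigma_z\in Q(n,\kappa)$ under which, with probability at least $1-e^{-cT\psi}$, every $b$ on any of their paths satisfies*

$$\|b-\beta\|^2\ge\begin{cases}c\,\psi&\text{if } b \text{ is }\nu\text{-regular},\\ c\min(\psi,\,T/p)&\text{in every case.}\end{cases} \tag{6}$$

*(ii) Let $\lambda=K_1\sqrt{\log p/T}$. For every $\Sigma_z\in Q(n,\kappa)$, with probability at least $1-2/p$, every minimizer of $T^{-1}RSS(b)+\lambda\|b\|_1$ is $\nu$-regular and satisfies $\|b-\beta\|^2\le C\psi$.*

Thus the Lasso is the best penalty in worst-case rate, and thresholding beats it by the factor $(T/\log p)^{1-\alpha}$. When $p\le T/\psi$, no regularity condition is needed. Choosing among exponentially many penalties after seeing the data does not help.

The exponent $\alpha$ tends to zero as $n$ or $\kappa$ grows. The next theorem lets them grow with $T$. It also covers screening and greedy methods that retain at most $T$ regressors.

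**Theorem 3** *Let $T\to\infty$ with $C_0\le p/T=O(1)$, where $C_0$ is a large absolute constant. In each case below there is $c>0$ with the following property. For any sequence of penalties $P$ there is a sequence $\Sigma_z\in Q(n,\kappa)$ such that, with probability tending to one, the stated lower bound holds for every $b\in\mathcal M(P)$ and for every $b$ with at most $T$ non-zero entries.*

*(a) If $\kappa>1$ and $\delta\in(0,1/2)$ are fixed and $n=\lceil T^\delta\rceil$, then*
$$\|b-\beta\|^2\ge c,\qquad\text{while}\qquad\|\hat\beta_\lambda-\beta\|^2=O_p(T^{2\delta-1}\log T).$$

*(b) If $n=4$ and $\kappa=\lceil\log_2(2T)\rceil^2$, then*
$$\|b-\beta\|^2\ge c/\log^2T,\qquad\text{while}\qquad\|\hat\beta_\lambda-\beta\|^2=O_p(T^{-1}\log^7T).$$

For $\delta<1/3$, case (a) lies within the growth of $n$ allowed by DGK. There, their estimator is consistent and no penalized least squares estimator is uniformly consistent.

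## 4 Further extensions

### 4.1 Interpolating penalties

The term $T/p$ in (6) is not an artefact of the proof. A penalty built from the "digital sundial" sets of Falconer (1986) can read the covariance matrix off the equations $Xb=y$.

**Theorem 4** *Fix $n$ and $\kappa$. There is $C$ such that, whenever $C\log p\le T\le p/C$, some penalty $P$ with values in $\{0,1\}$ has the following property. For every $\Sigma_z\in Q(n,\kappa)$, with probability at least $1-2/p$, the criterion $RSS+P$ has a minimizer, and all its minimizers satisfy*

$$\|b-\beta\|^2\le C\left(\frac Tp+\frac{\log p}T\right).$$

This penalty has no practical use. It shows that regularity cannot be dropped from the first line of (6) when $p\psi/T\to\infty$. Together, Theorems 2 and 4 show that for $T\le p\le T^2/\log p$ the best rate over all penalties, with no restriction, is exactly $\min(\psi,T/p)$.

### 4.2 Bayesian regression

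A draw from a posterior distribution is a penalized least squares estimator with a random penalty, by the Poisson representation of Maddison et al. (2014). Since Theorem 1 allows arbitrary penalties, it also applies to priors.

**Corollary 1** *In the setting of Theorem 2, with suitable constants, let $\Pi$ be any prior probability on $\mathbb R^p$. Let the posterior be proportional to $\exp(-RSS(b)/2\sigma^2)\,\Pi(db)$. There is $\Sigma_z\in Q(n,\kappa)$ under which the expected posterior probability of $\{\|b-\beta\|^2<c\psi\}$ is at most $e^{-cT\psi}$.*

## 5 Conclusion

A sparse covariance matrix can produce many small regression coefficients that matter jointly and are determined by easily detected correlations. Thresholding recovers them. Outside the interpolating case of Section 4.1, no penalty fixed in advance does.

Our bounds concern global minimizers. They allow data-dependent penalties only through the choice in Theorem 2(i). Some limit of this kind is necessary, since any estimator can be written as a penalized one if the penalty may depend freely on the data.

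## 6 Appendix

### 6.1 Auxiliary Lemmas

Let $g$ denote a standard Gaussian vector. For a bounded set $H$, put $w(H)=E\sup_{h\in H}g'h$, with $w(\emptyset)=-\infty$. The width $w$ is translation invariant, and is non-negative on non-empty sets. Suprema and selections can be taken over a countable dense subset of $H$, so $H$ need not be measurable.

If $F$ is $M$-Lipschitz, then $\mathrm{Var}\,F(g)\le M^2$ and

$$\Pr\big(F(g)-EF(g)>M\sqrt{2\ell}\big)\le e^{-\ell},\qquad E_{\mathbb Q}F-EF(g)\le M\sqrt{2KL(\mathbb Q)}. \tag{7}$$

Here $KL(\mathbb Q)$ is the Kullback–Leibler divergence of a law $\mathbb Q$ from $N(0,I)$; see Boucheron et al. (2013). We also use $\Pr(\chi_T^2>4T)\le e^{-T/2}$ and $\Pr(\chi^2_T<T/4)\le e^{-T/4}$.

**Lemma 1** *Let $H\subset\mathbb R^p$ be non-empty, with $\|h\|\le M$ on $H$, $M>0$, and $w=w(H)$. Let $Z$ be a $T\times p$ standard Gaussian matrix, $u$ a fixed vector with $a=\|u\|\ge\sqrt T/2$, and $1\le\ell\le T/2$. The following statements fail with probability at most $e^{-\ell}$, $2e^{-\ell}$ and $8e^{-\ell}$, respectively.*

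*(a) Every $h\in H$ satisfies $\|u-Zh\|\ge a-w-M\sqrt{2\ell}$.*

*(b) Some $h\in H$ satisfies $\|u-Zh\|^2<\big((a-w)_++4M\sqrt\ell\big)^2+4M^2T$.*

*(c) Every unit vector $\xi\in\mathbb R^T$ satisfies $\sup_{h\in H}\xi'(Zh-u)\ge w-a-3M\sqrt\ell-4M^2\sqrt T$.*

**Proof.** Put $e=u/a$, $g=Z'e$ and $Z_\perp=(I-ee')Z$. Then $g$ and $Z_\perp$ are independent, and

$$\|u-Zh\|^2=(a-g'h)^2+\|Z_\perp h\|^2. \tag{8}$$

Part (a) follows from (8) and from (7) applied to $\sup_Hg'h$.

For (b), let $w_0=\min(a,w)$ and $F(g)=\inf_H|g'h-w_0|$, which is $M$-Lipschitz. Write $g=\vartheta g_1+\sqrt{1-\vartheta^2}\,g_2$, with independent standard Gaussian $g_1,g_2$ and $\vartheta=w_0/w$ (take $\vartheta=0$ if $w=0$). Evaluate the infimum at a near-maximizer of $g_1'h$, which is independent of $g_2$. This gives

$$EF(g)\le\vartheta\,E\big|\sup_Hg_1'h-w\big|+M\le2M.$$

By (7), $F(g)<4M\sqrt\ell$ with probability at least $1-e^{-\ell}$. On this event choose $h\in H$, as a function of $g$, with $|g'h-w_0|<4M\sqrt\ell$. By independence, $\|Z_\perp h\|^2\le4M^2T$ except with probability $e^{-T/2}$. Now use (8).

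For (c), let $\zeta\sim N(0,I_T)$ be independent of $g$. We use the min-max theorem of Gordon (1988), in the form of Thrampoulidis et al. (2015), which requires no convexity. Applied to the unit sphere and the closure of $H$, it gives for every real $v$

$$\Pr\Big(\min_\xi\sup_h\xi'(Zh-u)<v\Big)\le2\Pr\Big(\min_\xi\sup_h\big[g'h+\xi'(\|h\|\zeta-u)\big]\le v\Big).$$

The variable on the right is at least $\sup_Hg'h-\max_{0\le t\le M}\|u-t\zeta\|$. For $0\le t\le M$,

$$\|u-t\zeta\|\le a+M|e'\zeta|+M^2\|\zeta\|^2/(2a).$$

Except with probability $4e^{-\ell}$, we have $\sup_Hg'h\ge w-M\sqrt{2\ell}$, $|e'\zeta|\le\sqrt{2\ell}$ and $\|\zeta\|^2\le4T$. Since $2\sqrt2<3$, part (c) follows. ∎

For the next lemma, let $I_j$, $j\in L$, be disjoint subsets of $\{1,\dots,p\}$ of size $m$. A *placement* is a point $s\in\prod_{j\in L}I_j$. Let $v_s$ have entry $\theta_j$ in position $s_j$ and zeros elsewhere, so that $\|v_s\|=r$.

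**Lemma 2** *Let $\gamma>0$ satisfy $\gamma^2\theta_j^2\le\frac12\log m$ for all $j\in L$. Let $\mathcal S$ contain at least a fraction $e^{-\ell}$ of all placements. For $s\in\mathcal S$, let $H_s$ lie in the ball with centre $v_s$ and radius $(1-\eta)r$, and suppose $w(H_s)\ge\omega\ge0$. Then*

$$w\Big(\bigcup_{s\in\mathcal S}H_s\Big)\ge\omega+\eta\gamma r^2-4r\sqrt\ell-3m^{-1/4}\gamma r^2.$$

**Proof.** Every $h\in H_s$ has $\|h\|\le2r$ and $v_s'h\ge\eta r^2$. Let $F(g)$ be the supremum of $g'h$ over the union, which is $2r$-Lipschitz. Let $\mathbb Q$ be the law of $g+\gamma v_s$, with $s$ uniform on $\mathcal S$ and independent of $g$. Restricting the supremum to $H_s$ gives $E_{\mathbb Q}F\ge\omega+\eta\gamma r^2$.

By Jensen's inequality, $KL(\mathbb Q)$ is at most the logarithm of the second moment of the likelihood ratio. This moment is the average of $\exp(\gamma^2v_s'v_{\bar s})$ over $s,\bar s\in\mathcal S$. Extending the sum to all pairs of placements bounds it by

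$$e^{2\ell}\prod_{j\in L}\Big(1+\frac{e^{\gamma^2\theta_j^2}-1}m\Big)\le\exp\Big(2\ell+\frac{\gamma^2r^2}{\sqrt m}\Big),$$

where we used $e^v-1\le ve^v\le v\sqrt m$ for $0\le v\le\frac12\log m$. The second inequality in (7) completes the proof. ∎

**Lemma 3** *Let $k\ge2$, $D\ge1$ and $\kappa>1$, with $\rho$ as in (5). There is a core with $q\le2k^D$ regressors and $\sigma^2\in[1/2,1]$ such that, under Assumption 2, $\Sigma_z\in Q(k+2,\kappa)$ for every order. It has a set $L$ of $k^D$ coefficients, each of absolute value $rk^{-D/2}$, where*

$$(1-\rho^2)\rho^D\le r\le\min\{\rho^D,\ 1/(D+1)\}. \tag{9}$$

**Proof.** Take the complete $k$-ary tree of depth $D$, with adjacency matrix $A$. Place $y_t$ at the root and the core regressors at the other vertices. Put $\varphi=\log(1/\rho)$, so that $\cosh\varphi=(\kappa+1)/(\kappa-1)$. Give these variables the covariance matrix

$$\Sigma=I-\frac{A}{2\sqrt k\cosh\varphi}.$$

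We have $A=B+B'$, where the parent-child matrix $B$ has norm $\sqrt k$. So the eigenvalues of $\Sigma$ lie in $[2/(\kappa+1),\,2\kappa/(\kappa+1)]$, an interval that contains $1$. Each row has at most $k+2$ non-zero entries. This proves the claim on $\Sigma_z$.

Let $f_j$ be the unit vector that is constant and positive on level $j$ and zero elsewhere, with $f_{-1}=f_{D+1}=0$. Then $Af_j=\sqrt k(f_{j-1}+f_{j+1})$. The numbers $c_j=\sinh((D+1-j)\varphi)/\sinh((D+1)\varphi)$ satisfy $c_0=1$, $c_{D+1}=0$ and $c_{j-1}+c_{j+1}=2c_j\cosh\varphi$. Hence

$$\Sigma\sum_{j=0}^Dc_jf_j=\Big(1-\frac{c_1}{2\cosh\varphi}\Big)f_0.$$

The combination of the variables with weights $\sum_jc_jf_j$ has weight one on $y_t$ and is uncorrelated with every regressor. It is therefore $u_t$, and $\sigma^2=1-c_1/(2\cosh\varphi)\in[1/2,1]$.

Let $L$ be the set of leaves. Then

$$r=c_D=\frac{\sinh\varphi}{\sinh((D+1)\varphi)}=\frac{\rho^D(1-\rho^2)}{1-\rho^{2D+2}},$$

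which gives (9). ∎

### 6.2 Proof of Proposition 1

By Bernstein's inequality, all entries of $\hat\Sigma_z-\Sigma_z$ are at most $\lambda$ in absolute value with probability at least $1-1/p$. Then $\Delta=T_\lambda(\hat\Sigma_z)-\Sigma_z$ vanishes wherever $\Sigma_z$ does, and its other entries are at most $2\lambda$. So $\|\Delta\|\le2n\lambda\le1/(2\kappa)$. Now

$$\hat\beta_\lambda-\beta=(\Sigma_x+\Delta_x)^{-1}(\Delta_{xy}-\Delta_x\beta),\qquad1+\|\beta\|^2\le\kappa\sigma^2\le\kappa. \tag{10}$$

Hence $\|\hat\beta_\lambda-\beta\|\le2\kappa\cdot2n\lambda\cdot\sqrt\kappa$. ∎

### 6.3 Proof of Theorem 1

Rescale so that $\sigma=1$, and put

$$\ell=Tr^2,\qquad\epsilon=\sqrt T\,r^2,\qquad\gamma=\frac{700}\eta\max\Big\{\frac{\sqrt T}\nu,\frac{\sqrt q}r\Big\},\qquad G=\eta\gamma r^2=700\max\Big\{\frac\epsilon\nu,\ r\sqrt q\Big\}.$$

We may assume $\ell\ge1$, since otherwise the claim is empty. Also $\ell\le T/900$.

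By (4), $\gamma^2\theta_j^2\le\frac12\log m$ on $L$. Since $\max_L|\theta_j|\ge r/\sqrt q$, condition (4) also gives $m^{-1/4}\le(\log m)^{-1/2}\le10^{-3}\eta$. Thus

$$\epsilon\le G/700,\qquad r\sqrt q\le G/700,\qquad m^{-1/4}\gamma r^2\le G/1000. \tag{11}$$

#### 6.3.1 Placements that the penalty favours equally

Group each regressor in $L$ with $m-1$ regressors from outside the core, using disjoint groups. This is possible because $qm\le p$. Generate the order by a uniform permutation followed by independent uniform shuffles within the groups, and condition on the first permutation.

Group $j$ then occupies a fixed set $I_j$, and the positions of the regressors in $L$ form a uniform placement $s$. The coefficient vector is $\beta=\beta_\circ+v_s$, with $\beta_\circ$ fixed. For real $\tau$ define

$$H_s(\tau)=\{h:\ \|h-v_s\|\le(1-\eta)r,\ \ P(\beta_\circ+h)\le\tau\}.$$

Let $\omega$ range over the multiples of $\epsilon$ in $[0,2\sqrt T]$. This grid has at most $3T$ points. Put

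$$J_s(\omega)=\{\tau:\ w(H_s(\tau))\ge\omega\},\qquad\mathcal S(s,\omega)=\{\bar s:\ J_{\bar s}(\omega)\supseteq J_s(\omega)\}.$$

Call $s$ *typical* if, for every $\omega$ on the grid, $\mathcal S(s,\omega)$ contains at least a fraction $e^{-\ell}$ of all placements.

For fixed $\omega$, the sets $J_s(\omega)$ are upper sets of $\mathbb R$, so they are totally ordered by inclusion. Among the placements that violate the requirement at $\omega$, choose $s$ with the smallest $J_s(\omega)$. All the violating placements belong to $\mathcal S(s,\omega)$, so their fraction is below $e^{-\ell}$. Hence the true placement is typical except with probability $3Te^{-\ell}$.

Fix a typical true placement $s$, and define the non-random sets

$$V(\omega)=\bigcup_{\tau\notin J_s(\omega)}H_s(\tau),\qquad U(\omega,\tau)=\bigcup_{\bar s\in\mathcal S(s,\omega)}H_{\bar s}(\tau)\quad\text{for }\tau\in J_s(\omega).$$

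They lie in the ball of radius $2r$ about the origin. By monotone convergence, $w(V(\omega))\le\omega$. Lemma 2 applies to $U(\omega,\tau)$.

#### 6.3.2 From widths to residuals

Write $X=Z\Sigma_x^{1/2}$, with $Z$ standard Gaussian and independent of $u$. For $b=\beta_\circ+h$,

$$y-Xb=u-Z\tilde h,\qquad\tilde h=\Sigma_x^{1/2}(h-v_s).$$

Let $\tilde H$ be the image of a set $H$ under $h\mapsto\tilde h$. If $H$ lies in the ball of radius $2r$, then $\tilde H$ lies in the ball of radius $5r$. The matrix $\Sigma_x^{1/2}-I$ has rank at most $q$ and norm at most $1$. So, for such a non-empty $H$,

$$|w(\tilde H)-w(H)|\le2r\,E\|(\Sigma_x^{1/2}-I)g\|\le2r\sqrt q.$$

With Lemma 2 and (11), this gives

$$w(\tilde V(\omega))\le\omega+2r\sqrt q,\qquad w(\tilde U(\omega,\tau))\ge\omega+\tfrac34G. \tag{12}$$

Except with probability $2e^{-\ell}$, the norm $a=\|u\|$ lies in $[\sqrt T/2,2\sqrt T]$. Condition on such a $u$, and apply Lemma 1 with $M=5r$ and (12). Except with probability $11e^{-\ell}$ for each grid point $\omega$, the following hold.

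- **(A)** Every $b\in\beta_\circ+V(\omega)$ has $\|y-Xb\|\ge a-\omega-2r\sqrt q-8\epsilon$.
- **(B)** For every $\tau\in J_s(\omega)$, some $b^*$ with $P(b^*)\le\tau$ has
$$RSS(b^*)<\big((a-\omega-\tfrac34G)_++20\epsilon\big)^2+100Tr^2.$$
- **(C)** For every $\tau\in J_s(\omega)$ and every unit vector $\xi$,
$$\sup_{P(b^*)\le\tau}\xi'(Xb^*-y)\ge\omega+\tfrac34G-a-115\epsilon.$$

Lemma 1 gives (B) and (C) for one $\tau$ at a time. These events increase with $\tau$. So they hold for all $\tau\in J_s(\omega)$ with the same probability bound: use the least element of $J_s(\omega)$, or a sequence decreasing to its infimum.

The total failure probability is at most $(3T+2+33T)e^{-\ell}\le40Te^{-\ell}$. From now on we assume that none of these failures occurs.

#### 6.3.3 An accurate estimate cannot be a regular point of the path

Suppose that $b\in\mathcal M(P)$ and $\|b-\beta\|\le(1-\eta)r$. Put $\tau=P(b)$ and $R=\|y-Xb\|$. Since $b-\beta_\circ\in H_s(\tau)$, we have $\tau\in J_s(0)$. Let $\omega$ be the largest grid point with $\tau\in J_s(\omega)$.

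If $\omega+\epsilon$ is on the grid, then $b-\beta_\circ\in V(\omega+\epsilon)$, and (A) gives $\omega\ge a-R-2r\sqrt q-9\epsilon$. Otherwise $\omega>2\sqrt T-\epsilon\ge a-\epsilon$. In both cases, by (11),

$$\omega+\tfrac34G\ge a-R+\tfrac12G. \tag{13}$$

*Suppose that (R1) holds.* Put $G_0=700\epsilon/\nu\le G$. Since $r\le\nu/30$, we have $G_0\le\nu\sqrt T\le R$. Also $20\epsilon\le G_0/4$ and $RG_0\ge700Tr^2$. By (B) and (13), some $b^*$ with $P(b^*)\le P(b)$ satisfies

$$RSS(b^*)<(R-G_0/4)^2+100Tr^2\le R^2-RG_0/4+100Tr^2<R^2.$$

This contradicts (3).

Now let $P$ be convex, so that $\mathcal K=\{P\le\tau\}$ is convex. By (C), (13) and (11),

$$\sup_{b^*\in\mathcal K}\xi'(Xb^*-y)\ge G/4-R\qquad\text{for all unit vectors }\xi. \tag{14}$$

*Suppose that (R2) holds.* Take $\xi=(y-Xb)/R$ in (14). Then some $b^*\in\mathcal K$ has $(y-Xb)'X(b^*-b)>0$. A small step from $b$ towards $b^*$ stays in $\mathcal K$ and lowers $RSS$, contradicting (3).

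*Suppose that (R3) holds.* Then $R=0$, and (14) shows that $y$ is an interior point of the convex set $X\mathcal K$. Choose $b_0$ with $P(b_0)<\tau$. For small $\vartheta>0$ there is $b^*\in\mathcal K$ with $Xb^*=(y-\vartheta Xb_0)/(1-\vartheta)$. The vector $(1-\vartheta)b^*+\vartheta b_0$ fits the sample exactly and has penalty below $\tau$, contradicting (R3).

So $b$ is not $\nu$-regular. ∎

### 6.4 Proof of Theorem 2

Put $k=n-2$. By (5), $\rho^2=(\rho^2/k)^\alpha$ and $k=(k/\rho^2)^{1-\alpha}$.

#### 6.4.1 Lower bound

For a small constant $c_1>0$, let $D$ be the least integer with $(\rho^2/k)^D\le c_1\log p/T$. Use the core of Lemma 3. Up to factors depending only on $n$ and $\kappa$,

$$r^2\asymp c_1^\alpha\psi,\qquad q\asymp\big(T/(c_1\log p)\big)^{1-\alpha}.$$

The coefficients in $L$ have absolute value

$$rk^{-D/2}\le\min\big\{\sqrt{c_1\log p/T},\ \sqrt2\,r/\sqrt q\big\}.$$

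Choose $c_1$ small, and then $C$ large. Since $p\ge T\ge C\log p$, we obtain $\log m\ge\frac\alpha2\log p$ and $r\le\nu\sigma/30$. So Assumption 3 holds with $\eta=1/2$.

Apply Theorem 1 to each penalty. All $\nu$-regular points of all the paths have error above $r/2$, except with probability $40Te^{cT\psi-Tr^2}$.

Next, except with probability $2e^{-T/4}$, we have $\|u\|\ge\sigma\sqrt T/2$ and $\|X\|\le\sqrt2(\sqrt p+2\sqrt T)\le3\sqrt{2p}$. A point that is not $\nu$-regular has $\|y-Xb\|<\sigma\sqrt T/4$. Hence $\|X(b-\beta)\|>\sigma\sqrt T/4$, and

$$\|b-\beta\|^2\ge T/(576\,p). \tag{15}$$

Since $T\psi\ge T^{1-\alpha}$, the total failure probability is at most $e^{-cT\psi}$ for small $c$ and large $C$. This probability is an average over orders, so some fixed order satisfies the same bound.

#### 6.4.2 Upper bound

Here $C_1,C_2,\dots$ depend only on $n$ and $\kappa$. Let $D$ be the least integer with $(\rho^2/k)^D\le\log p/T$. Then $\rho^{2D}\le\psi$ and $k^D\log p/T\le C_1\psi$.

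Join two variables when their covariance is non-zero, and let $S$ be the set of regressors within distance $D$ of $y_t$. Degrees are at most $k+1$, so $|S|\le3k^D$. Let $\bar\beta$ equal $\beta$ on $S$ and zero elsewhere.

By Chebyshev approximation, as in Demko et al. (1984), some polynomial $\pi$ of degree $D$ satisfies $\|\Sigma_z^{-1}-\pi(\Sigma_z)\|\le C_2\rho^D$. The first column of $\Sigma_z^{-1}$ is $\sigma^{-2}(1,-\beta')'$. The first column of $\pi(\Sigma_z)$ vanishes on the regressors outside $S$. Therefore $\|\beta-\bar\beta\|\le C_2\sqrt\psi$.

Put $\mu=\Sigma_x(\beta-\bar\beta)$. By Bernstein's inequality, for large $K_1$,

$$\|T^{-1}X'(y-X\bar\beta)-\mu\|_\infty\le\lambda/4$$

with probability at least $1-1/p$. Let $b$ be a Lasso solution and $h=b-\bar\beta$. Comparing the criterion at $b$ and at $\bar\beta$ gives

$$T^{-1}\|Xh\|^2+\tfrac\lambda2\|h\|_1\le2\big(\|\mu\|+\lambda\sqrt{|S|}\big)\|h\|\le C_3\sqrt\psi\,\|h\|. \tag{16}$$

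By Theorem 1 of Raskutti et al. (2010), outside an event whose probability is exponentially small in $T$, all $h$ satisfy

$$T^{-1/2}\|Xh\|\ge\tfrac14\|\Sigma_x^{1/2}h\|-9\sqrt{\log p/T}\,\|h\|_1.$$

By (16), the subtracted term is at most $C_4\sqrt\psi\|h\|$. For large $C$, $\psi$ is small, so $T^{-1}\|Xh\|^2\ge\|h\|^2/(64\kappa)$. Then (16) gives $\|h\|\le C_5\sqrt\psi$, as required.

Finally, a Lasso solution with zero residual would minimize $\|\cdot\|_1$, by the first order condition. This forces $y=0$. So (R2) holds almost surely. ∎

### 6.5 Proof of Theorem 3

In case (a), fix an integer $D\ge\max(200,2/\delta)$ and take $k=\lceil(2T)^{1/D}\rceil$. In case (b), take $k=2$ and $D=\lceil\log_2(2T)\rceil$. For large $T$, both choices give $k+2\le n$, $D\ge200$ and $2T\le k^D\le4T$.

Use the core of Lemma 3, with $\nu=1/4$ and $\eta=1/2$. Then $q\le8T$, $r\le1/201\le\nu\sigma/30$, and

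$$rk^{-D/2}\le\sqrt2\,\min\{\nu\sigma/\sqrt T,\ r/\sqrt q\}.$$

Since $m\ge\lfloor C_0/8\rfloor$, Assumption 3 holds when $C_0$ is large.

By (9), $r$ is bounded away from zero in case (a). In case (b), $\rho=(D-1)/(D+1)$, so $1-\rho^2\ge1/D$, $\rho^D\ge1/9$ and $r\ge1/(9D)$. In both cases $Te^{-Tr^2}\to0$.

Theorem 1 bounds the error of regular points below by $r/2$, and (15) bounds the error of the other points below by a constant. As before, some fixed order satisfies these bounds with probability tending to one. A vector with at most $T$ non-zero entries vanishes on at least half of $L$, so its squared error is at least $r^2/2$. The rates for $\hat\beta_\lambda$ follow from Proposition 1. ∎

### 6.6 Proof of Theorem 4

A *flat* is an affine subspace of $\mathbb R^p$ of codimension $T$. Flats form a manifold with a smooth measure that is invariant under rigid motions. We use the theorem of Falconer (1986) on sets with prescribed projections in the following form: *for any open set $\mathcal A$ of flats, some Borel subset of $\mathbb R^p$ meets almost every flat in $\mathcal A$ and almost no flat outside $\mathcal A$.*

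#### 6.6.1 Localization

We claim that if every flat in $\mathcal A$ meets an open ball $B$, then the set can be chosen inside $B$. By the Lindelöf property it is enough, for each $F_0\in\mathcal A$, to find a subset of $B$ that meets almost every flat near $F_0$ and almost none outside $\mathcal A$.

Put the origin at a point of $F_0\cap B$. Let $\mathcal N_\delta$ consist of the flats at distance less than $\delta$ from the origin that are parallel to $OF_0$ for some rotation $O$ with $\|O-I\|<\delta$. Choose $\delta$ so that $\mathcal N_{3\delta}\subset\mathcal A$ and the ball of radius $3\delta$ about the origin lies in $B$.

Apply Falconer's theorem to the flats parallel to members of $\mathcal N_\delta$. Intersect the resulting set with a large ball and shrink it towards the origin. This gives a set $E$ in the open ball of radius $\delta$. The flats meeting $E$ form a set $\mathcal E$ of positive measure, contained in $\mathcal N_\delta$ up to a null set.

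Let $\Phi$ be the set of motions $b\mapsto Ob+v$ with $\|O-I\|<2\delta$ and $\|v\|<2\delta$. They map $\mathcal N_\delta$ into $\mathcal N_{3\delta}$, and any flat of $\mathcal N_\delta$ is sent to any other by one of them. Take a dense sequence $\phi_i$ in $\Phi$. The set $\bigcup_i\phi_iE$ lies in $B$ and meets almost no flat outside $\mathcal A$.

Suppose that it misses a set $\mathcal B\subset\mathcal N_\delta$ of positive measure. Some $\phi\in\Phi$ sends a density point of $\mathcal E$ to a density point of $\mathcal B$, so $\phi\mathcal E\cap\mathcal B$ has positive measure. This measure is continuous in $\phi$, so it is also positive for some $\phi_i$. This contradiction proves the claim.

#### 6.6.2 The penalty

For a flat $F$, let $\Pi_F$ be the orthogonal projector in $\mathbb R^{p+1}$ onto the orthogonal complement of $\{(1,-b')':b\in F\}$. Put $\delta_0=C_1(\sqrt{T/p}+\sqrt{\log p/T})$. For $\Sigma\in Q(n,\kappa)$ with coefficient vector $\beta_\Sigma$, define the open set

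$$\mathcal A_\Sigma=\Big\{F:\ \mathrm{dist}(\beta_\Sigma,F)<\delta_0,\ \ \max_{i,j}\Big|\Big[\frac{p+1}T\Pi_F-\Sigma\Big]_{ij}\Big|<\delta_0\Big\}.$$

If $\mathcal A_\Sigma$ and $\mathcal A_{\bar\Sigma}$ intersect, sparsity gives $\|\Sigma-\bar\Sigma\|\le4n\delta_0$. As in (10), it follows that

$$\|\beta_\Sigma-\beta_{\bar\Sigma}\|\le4n\kappa^{3/2}\delta_0. \tag{17}$$

Countably many sets $\mathcal A_{\Sigma_i}$ cover $\bigcup_\Sigma\mathcal A_\Sigma$. By the claim, there is a set $E_i$ within distance $\delta_0$ of $\beta_{\Sigma_i}$ that meets almost every flat in $\mathcal A_{\Sigma_i}$ and almost no other flat. Let $P=0$ on $\bigcup_iE_i$ and $P=1$ elsewhere.

The random flat $F=\{b:Xb=y\}$ has an absolutely continuous law, and $\Pi_F=Y'(YY')^{-1}Y$ with $Y=(y,X)$. Since $\mathrm{tr}\,\Sigma_z=p+1$, Bernstein's inequality and a net on the unit sphere of $\mathbb R^T$ give, with probability at least $1-2/p$,

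$$\Big\|\frac{YY'}{p+1}-I\Big\|\le C_2\sqrt{\frac Tp},\qquad\max_{i,j}\big|[\hat\Sigma_z-\Sigma_z]_{ij}\big|\le K\sqrt{\frac{\log p}T},\qquad\|u\|^2\le4T.$$

On this event the entries of $\frac{p+1}T\Pi_F-\hat\Sigma_z$ are $O(\sqrt{T/p})$. Also $XX'=YY'-yy'\succeq(p/2)I$, so

$$\mathrm{dist}(\beta,F)^2=u'(XX')^{-1}u\le8T/p.$$

Thus $F\in\mathcal A_{\Sigma_z}$ for large $C_1$. Almost surely on this event, $F$ meets some $E_i$, and it meets only sets $E_i$ for which $F\in\mathcal A_{\Sigma_i}$. The minimizers of $RSS+P$ are then exactly the points of $F\cap\bigcup_iE_i$. By (17), each lies within $(1+4n\kappa^{3/2})\delta_0$ of $\beta$. ∎

### 6.7 Proof of Corollary 1

Use the model of Section 6.4.1 with $\nu=e^{-6}$, and let $B=\{b:\|b-\beta\|\le r/2\}$. Independently of the order and the sample, draw $b_1,b_2,\dots$ independently from $\Pi$, and let $\Gamma_1<\Gamma_2<\cdots$ be the points of an independent unit Poisson process. Put $P(b)=\min\{\log\Gamma_i:b_i=b\}$, with $\min\emptyset=\infty$.

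Write $f=\exp(-RSS/2\sigma^2)$. Given the data, the points $(\Gamma_i/f(b_i),b_i)$ form a Poisson process with intensity $dt\,f(b)\Pi(db)$. Hence the minimizer of $RSS/2\sigma^2+P$ is a posterior draw, and it lies in $\mathcal M(P)$. By Theorem 1, applied given $P$, the part of $B$ where (R1) holds has expected posterior mass at most $40Te^{-Tr^2}$.

For the rest of $B$, fix the order and assume $\Pi(B)>0$. For $b\in B$, $RSS(b)/\sigma^2$ is a $\chi_T^2$ variable multiplied by a number in $[1,2]$. So

$$\Pr\big(RSS(b)<\nu^2\sigma^2T\big)\le(e\nu^2)^{T/2}=e^{-11T/2},\qquad\Pr\big(RSS(b)>8\sigma^2T\big)\le e^{-T/2}.$$

By the second bound and Markov's inequality, $\int f\,d\Pi\ge\frac12\Pi(B)e^{-4T}$ except with probability $2e^{-T/2}$. By the first bound and $f\le1$, the rest of $B$ then has expected posterior mass at most $2e^{-T/2}+2e^{-3T/2}$. Averaging over orders completes the proof. ∎
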